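# Few thresholds, exact finite-state models and a polynomial-time algorithm for constrained birth-and-death control with piecewise polynomial data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted continuous-time constrained Markov decision processes (MDP) of birth-and-death type. The action set is finite, the rates and costs are piecewise polynomial in the state, and the costs are either nonnegative or controlled from below by a drift condition. We prove that every feasible problem has an optimal stationary policy whose number of thresholds is bounded by a polynomial in the degree and in the numbers of actions, pieces and constraints. The bound does not depend on the coefficients, the discount rate or the capacity. No convexity, monotonicity or Slater condition is assumed.

For a finitely supported initial distribution there are two consequences. First, a truncation closed by one extra state has exactly the optimal value of the countable model at all sufficiently large levels. Second, for rational data and a polynomial drift function, the problem can be solved to accuracy ε in the objective and the constraints in time polynomial in the input length and log(1/ε). The threshold bound fails if jumps of size two are allowed.

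**Keywords:** Constrained continuous-time Markov decision processes; Birth-and-death system; Threshold policy; Finite approximation; Polynomial-time algorithm

## 1. Introduction

Constrained MDP with countably many states arise in the control of queues and populations; see Altman (1999) and Guo and Hernández-Lerma (2009). Their optimal policies solve an infinite linear program (Guo and Piunovskiy, 2011), and the usual way to compute them is to truncate the state space. Convergence of finite models was proved by Altman (1999), Alvarez-Mena and Hernández-Lerma (2002) and Saldi (2019) in discrete time, and by Prieto-Rumeau and Hernández-Lerma (2012) in continuous time without constraints. Guo and Zhang (2014) treated constrained continuous-time models with unbounded rates and illustrated their result on a controlled birth-and-death system.

Convergence leaves the underlying question open even for such systems. It does not say whether the countable problem has an optimal policy with a finite description, or whether some finite model solves it exactly. Moreover, with unbounded rates the truncation error may decay only like a power of the level. The size of the finite model is then exponential in the number of correct digits.

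This paper answers these questions for birth-and-death systems with finitely many actions and piecewise polynomial rates and costs. Under the integrability condition in Assumption 2.2, we prove the following.

1. With $k$ actions, $R$ polynomial pieces and degree $D$, the unconstrained problem has an optimal policy with $O(Rk^5D)$ thresholds. A feasible problem with $p$ constraints has one with $O(Rk^5(D+p)(p+1))$ thresholds and at most $p$ randomizations. The constants are absolute.
2. If the initial distribution has finite support, an explicit sequence of finite models reaches the optimal value after finitely many steps.
3. If, in addition, the data are rational and a polynomial drift function is given, the problem can be solved to accuracy ε in time polynomial in the input length and $\log(1/\varepsilon)$. The capacity may be infinite, or finite and written in binary.

Threshold results for controlled queues usually come from monotonicity, convexity or submodularity of the data. See Stidham and Weber (1989) and Koole (2007), Hordijk and Spieksma (1989) for a constrained model, and Bhulai, Brooms and Spieksma (2014) for unbounded rates. To our knowledge, no bound on the number of thresholds was known for general polynomial data.

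Exact finite models were introduced for the average cost by Leizarowitz and Shwartz (2008), and we use their idea of replacing an excursion by one state. The actions at their extra state are indexed by all stationary policies of the countable model. We show that $k$ actions suffice.

For one-counter MDP, which have an additional phase variable, Ajdarów, Main, Novotný and Randour (2025) study policies that are constant on intervals. Such policies are not optimal in general there. The minimal termination time of those models can be approximated in exponential time, but not in polynomial time unless P = NP (Brázdil, Kučera, Novotný and Wojtczak, 2012). Control of queueing networks is EXP-complete (Papadimitriou and Tsitsiklis, 1999).

Our main tool is a non-oscillation property of the optimality equation. Every affine form in two consecutive values of a solution, with polynomial coefficients, changes sign a bounded number of times. The proof combines the maximum principle with a counting argument in the spirit of Khovanskii's (1991) use of Rolle's theorem. Eventual signs for *linear* second-order recurrences were studied by Neumann, Ouaknine and Worrell (2021) and Hagihara and Kawamura (2025). Here the equation is nonlinear and the bound is uniform in its coefficients. This uniformity lets the bound pass through Lagrange multipliers and through limits of finite models.

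That $p$ randomizations suffice is classical (Feinberg and Shwartz, 1996). The algorithm also uses several known devices: shooting (compare George and Harrison, 2001), piecewise polynomials on geometric meshes (Gui and Babuška, 1986), linear programming over basis functions (Schweitzer and Seidmann, 1985), and the ellipsoid method. The threshold bound is what limits its number of stages.

Section 2 describes the model and Section 3 states the main results. Section 4 gives the exact finite-state models and some examples. Section 5 contains the technical preliminaries, Section 6 proves the main results, and Section 7 concludes.

## 2. The model

**Notation.** Intervals of states, such as $[s,t]$ and $(s,t)$, consist of integers. We write $\Delta u_i=u_{i+1}-u_i$ and $x^-=\max\{-x,0\}$. The sign function takes the values $-1,0,1$.

Consider the model
$$\mathcal M=\{S,\ A,\ q(\cdot|i,a),\ c^0(i,a),\ (c^l(i,a),d^l,\ 1\le l\le p),\ \gamma\}.$$
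Here $S=\{0,1,\dots\}$, the action set $A$ has $k$ elements, and $\gamma$ is the initial distribution. The only possibly nonzero rates are
$$q(i+1|i,a)=\lambda(i,a),\qquad q(i-1|i,a)=\mu(i,a),\qquad q(i|i,a)=-\lambda(i,a)-\mu(i,a),$$
where $\lambda,\mu\ge0$ and $\mu(0,a)=0$.

**Assumption 2.1.** The set $S$ is partitioned into $R$ intervals, called *blocks*. On each block and for each $a$, the functions $\lambda(\cdot,a)$, $\mu(\cdot,a)$ and $c^l(\cdot,a)$, $0\le l\le p$, are polynomials of degree at most $D$, where $D\ge1$.

Action sets that depend on the block are obtained by duplicating actions. A finite capacity $K$ is obtained by setting $\lambda(K,\cdot)=0$ and all data above $K$ equal to zero.

A *policy* is a randomized Markov policy, or a *mixture* that selects one of finitely many such policies at time zero. Fix a discount rate $\alpha>0$, and let $\sigma_\infty$ be the explosion time. The occupation measure and the costs of a policy $\pi$ are
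$$\eta^\pi(i,a)=E^\pi_\gamma\int_0^{\sigma_\infty}e^{-\alpha t}\mathbf 1\{x_t=i,\,a_t=a\}\,dt,\qquad V^l(\pi)=\sum_{i,a}\eta^\pi(i,a)c^l(i,a).$$

**Assumption 2.2.** One of the following holds.

(a) All the costs $c^l$ are nonnegative.

(b) There are a function $\omega\ge1$ with $\omega(i)\to\infty$, and constants $0\le\rho<\alpha$ and $b\ge0$, such that $\sum_i\gamma(i)\omega(i)<\infty$, $\max_{l,a}c^l(i,a)^-=o(\omega(i))$, and
$$\sum_jq(j|i,a)\omega(j)\le\rho\,\omega(i)+b\quad\text{for all }i,a.$$

In both cases $V^l(\pi)\in(-\infty,\infty]$; see Lemma 5.4. Case (a) allows explosion.

A policy is *feasible* if $V^l(\pi)\le d^l$ for $1\le l\le p$. Let $V^*$ be the infimum of $V^0$ over the feasible policies, with $\inf\emptyset=\infty$. A feasible policy that attains $V^*$ is *optimal*.

A state $i$ is a *threshold* of a stationary policy $\varphi$ if $\varphi(\cdot|i)\ne\varphi(\cdot|i+1)$. The *number of randomizations* of $\varphi$ is $\sum_i(|\operatorname{supp}\varphi(\cdot|i)|-1)$. An upper bound on either count is preserved under pointwise limits.

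## 3. Main results

Put $B(m)=C_0Rk^5m$, where the integer $C_0$ is the absolute constant of Proposition 5.3.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold.*

*(a) If $p=0$, there is an optimal deterministic stationary policy with fewer than $B(D)$ thresholds.*

*(b) For every policy $\pi$ there is a stationary policy $\varphi$, with at most $p$ randomizations and fewer than $(p+2)B(D+p+2)$ thresholds, such that $V^l(\varphi)\le V^l(\pi)$ for $0\le l\le p$. If the problem is feasible, it has an optimal policy of this form.*

For the algorithm we need a quantitative form of Assumption 2.2(b). Let $\nu\ge1$ be the least integer exceeding the degrees of the costs on the unbounded block.

**Assumption 3.1.** The distribution $\gamma$ has finite support, and Assumption 2.2(b) holds with $\omega(i)=(i+1)^\nu$. The input lists the block endpoints, all coefficients of the polynomials, the support and weights of $\gamma$, and $\alpha,d^l,\rho,b$, as rational numbers in binary.

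For a model of finite capacity the drift condition is automatic: take $\nu=1$, $\rho=0$ and any $b\ge\max\lambda$.

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 3.1 hold. There is a deterministic algorithm that, given $\varepsilon\in(0,1)$, uses a number of bit operations polynomial in the input length and $\log(1/\varepsilon)$, and does one of the following.*

*(i) It reports, correctly, that the problem is infeasible.*

*(ii) It returns a mixture $\pi$ of at most $p+1$ deterministic stationary policies, each with fewer than $B(D)$ thresholds, such that*
$$V^0(\pi)\le V^*+\varepsilon,\qquad V^l(\pi)\le d^l+\varepsilon\quad(1\le l\le p).$$
*It also returns each $V^l(\pi)$ to within $\varepsilon$.*

*Suppose that the input also contains a rational $\kappa>0$ such that some policy has $V^l\le d^l-\kappa$ for $1\le l\le p$. Then the algorithm can be made to return a feasible $\pi$ as in (ii).*

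## 4. Exact finite-state models and examples

Let $\gamma$ be supported in $[0,n-1]$. Start the process at $n$, use action $a$ at all times, and let $\tau$ be the hitting time of $n-1$. Put
$$h_n(a)=E\,e^{-\alpha\tau}<1,\qquad g^l_n(a)=E\int_0^{\tau\wedge\sigma_\infty}e^{-\alpha t}c^l(x_t,a)\,dt .$$
These numbers involve only $k$ uncontrolled processes.

Define a model $\mathcal M_n$ with states $[0,n]$, action set $A$, and the same $\alpha$, $\gamma$ and $d^l$. Below $n$ it has the data of $\mathcal M$. At $n$ its only jump is to $n-1$, and
$$q_n(n-1|n,a)=\frac{\alpha h_n(a)}{1-h_n(a)},\qquad c_n^l(n,a)=\frac{\alpha g_n^l(a)}{1-h_n(a)} .\tag{4.1}$$
Its optimal value $V_n^*$ is that of a finite linear program over occupation measures. We use the convention $0\cdot\infty=0$, so a finite value forces weight zero on any action with an infinite cost.

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold and that $\gamma$ has finite support. Then $V_n^*\ge V^*$ whenever $\mathcal M_n$ is defined, and $V_n^*=V^*$ for all sufficiently large $n$. For such $n$, if $V^*<\infty$, every optimal solution of the linear program for $\mathcal M_n$ yields an optimal policy for $\mathcal M$.*

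*Proof.* Let $\varphi$ be a stationary policy of $\mathcal M_n$ that uses a single action $a$ at $n$. Extend it to $\mathcal M$ by using $a$ on $[n,\infty)$.

In $\mathcal M$, each sojourn in $[n,\infty)$ begins at $n$ and, if it ends, is followed by $n-1$. Its expected discount factor is $h_n(a)$ and its expected discounted cost is $g_n^l(a)$. By (4.1), a sojourn at $n$ in $\mathcal M_n$ has the same two expectations. The strong Markov property, applied separately to the positive and negative parts of $c^l$, shows that $\varphi$ has the same costs in both models.

Every occupation measure of $\mathcal M_n$ is a convex combination of those of deterministic stationary policies. The corresponding mixture of their extensions has the same costs in $\mathcal M$. This gives $V_n^*\ge V^*$ and the rule for transferring solutions.

If $V^*<\infty$, take the optimal policy of Theorem 3.1(b). It has finitely many thresholds and randomizations, so it uses a single action from some state $n_0$ on. It is therefore an extension of the above kind for every $n\ge n_0$, and $V_n^*\le V^*$. ∎

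**Example 4.1 (a class of models).** Let
$$\lambda(i,a)=\lambda_ai+\lambda_a',\qquad \mu(i,a)=\mu_a\min\{i,s_a\}+\mu_a'i,$$
with arbitrary piecewise polynomial costs and finitely supported $\gamma$. This covers control of births, immigration, admission, staffing and service speed, with or without abandonment. The drift inequality holds for $\omega(i)=(i+1)^\nu$, any $\rho>\nu\max_a\lambda_a$ and a suitable $b$. Hence Theorems 3.1 and 4.1 apply when $\alpha>\nu\max_a\lambda_a$, and so does Theorem 3.2 for rational data.

**Example 4.2 (ordinary truncation).** Take one action, $\lambda(i)=c^0(i)=i+1$, $\mu=0$, $\alpha=3$ and initial state $0$. The cost from state $n$ is $(n+1)/2$. If the jump out of $[0,n]$ is deleted or redirected and the costs are kept, it becomes at most $(n+1)/3$. The expected discount factor on reaching $n$ is $\prod_{j=1}^n j/(j+3)$. The error is therefore at least $1/((n+2)(n+3))$. Such truncations are never exact, and they need at least of order $\varepsilon^{-1/2}$ states.

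**Example 4.3 (linear growth in $D$ is necessary).** Let $A=\{1,\dots,k\}$, let the rates be independent of the action, and let $\gamma$ charge all of $[0,n]$. On $[0,n]$ put $c^0(i,a)=a^2-2aP(i)+k^2$, and put $c^0=0$ elsewhere. Here $P$ is a rescaled Chebyshev polynomial of degree $D$ that passes $D$ times between $1$ and $k$. An optimal action at $i$ is an integer nearest to $P(i)$. For large $n$, every optimal stationary policy has at least $(k-1)D$ thresholds.

**Example 4.4 (jumps of size two).** Let $A=\{0,1\}$. From $i\ge2$ the process jumps to $i-2$ at rate $1$, and from $i\ge1$ it jumps to $i-1$ at rate $a$. The cost is $1$ at state $1$ and $0$ elsewhere. The optimal cost is zero at even states and positive at odd states. Hence the unique optimal action at $i\ge1$ is $i \bmod 2$. If $\gamma$ has full support, every optimal stationary policy has infinitely many thresholds, although the data are constant on $[2,\infty)$.

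## 5. Technical preliminaries

For a cost function $c$ and a sequence $u$, put
$$G_au(i)=c(i,a)+\lambda(i,a)(u_{i+1}-u_i)+\mu(i,a)(u_{i-1}-u_i)-\alpha u_i,\qquad Hu=\min_aG_au .$$
For a deterministic stationary policy $f$, write $G_fu(i)=G_{f(i)}u(i)$. A *solution on $[s,t]$* is a sequence with $Hu=0$ on $(s,t)$.

Given $u_s$ and $u_t$, there is a unique solution. It is the optimal cost of the process stopped at $s$ or $t$ with these terminal costs (Puterman, 1994, after uniformization). It is concave, nondecreasing and 1-Lipschitz in each boundary value, and
$$|u|\le\max\{|u_s|,\,|u_t|,\,\max|c|/\alpha\}.$$

**Lemma 5.1.** *Let $\theta,\delta\ge0$. If $Hu\ge Hv-\theta$ on $(s,t)$ and $u\le v+\delta$ at $s$ and $t$, then $u\le v+\delta+\theta/\alpha$ on $[s,t]$. The same holds with $G_f$ in place of $H$.*

*Proof.* At an interior maximum $i$ of $u-v$ we have $G_au(i)\le G_av(i)-\alpha(u_i-v_i)$ for every $a$. ∎

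### 5.1. Non-oscillation of the optimality equation

A *sign change* of a sequence $v$ on an interval $J$ is a pair $i,i+1\in J$ with $\operatorname{sgn}v_i\ne\operatorname{sgn}v_{i+1}$. A polynomial of degree at most $m$ has at most $2m$ sign changes. All implied constants in this subsection are absolute.

**Lemma 5.2.** *On a finite interval $J$, let $\lambda,\mu,c$ be polynomials of degree at most $D$ for each action, let $\lambda,\mu>0$, and let $Hu=0$. If $P_0,P_1,P_2$ are polynomials of degree at most $m$, where $m\ge D$, then*
$$v_i=P_0(i)+P_1(i)u_i+P_2(i)u_{i-1}$$
*has $O(k^3m)$ sign changes on $J$.*

*Proof.* Split $J$ into the $O(m)$ maximal intervals on which $P_1$ and $P_2$ have constant signs. It suffices to count the sign changes inside these intervals.

*Step 1. If $P_2\equiv0$, there are $O(km)$ sign changes.*

Where $P_1=0$ we have $v=P_0$. On the other intervals put $g=-P_0/P_1$ and $e=u-g$, so that $v=P_1e$. At interior points, $G_ag(i)$ is a fixed polynomial of degree at most $4m$ divided by $P_1(i-1)P_1(i)P_1(i+1)$. We can therefore refine to $O(km)$ intervals in total, such that $Hg$ has constant sign at the interior points of each.

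Suppose that $Hg\ge0$ on such an interval. At its interior points,
$$0=Hu(i)\ge\min_a\big[\lambda(i,a)(e_{i+1}-e_i)+\mu(i,a)(e_{i-1}-e_i)-\alpha e_i\big].\tag{5.1}$$
Thus $e_i\le\min\{0,e_{i-1},e_{i+1}\}$ forces $e_{i-1}=e_i=e_{i+1}=0$. Consequently, if $e_s,e_t\ge0$, then $e$ is either positive on $(s,t)$ or zero on $[s,t]$. Taking for $s$ and $t$ the first and last points where $e\ge0$, we see that $e$ has at most four sign changes.

If $Hg\le0$, choose $a$ attaining $Hg(i)$. Then $G_au(i)-G_ag(i)\ge0$, which gives the inequality in (5.1) for $-e$. The same conclusion follows.

*Step 2. The intervals with $P_1P_2\le0$ contain $O(k^2m)$ sign changes in total.*

Where $P_2=0$ or $P_1=0$, Step 1 applies, after a shift of the index in the second case. Where $P_1P_2<0$, write
$$w_i:=v_i/P_1(i)=u_i-r_iu_{i-1}-g_i,\qquad r_i>0 .$$
Let $\Phi_a(i)$ be obtained from $G_au(i)$ by replacing $u_{i-1}$ with $(u_i-g_i)/r_i$ and $u_{i+1}$ with $r_{i+1}u_i+g_{i+1}$. Then
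$$0=Hu(i)=\min_a\big[\Phi_a(i)+\lambda(i,a)w_{i+1}-\mu(i,a)w_i/r_i\big].\tag{5.2}$$

If $\operatorname{sgn}w_{i+1}>\operatorname{sgn}w_i$, then $w_{i+1}\ge0\ge w_i$ and the two are not both zero. So (5.2) gives $\min_a\Phi_a(i)<0$. Likewise, $\operatorname{sgn}w_{i+1}<\operatorname{sgn}w_i$ gives $\min_a\Phi_a(i)>0$. Hence, as long as all the $\Phi_a$ keep their signs, $\operatorname{sgn}w$ is monotone and changes at most twice.

Each of the $k$ sequences $P_2(i)P_1(i+1)\Phi_a(i)$ is given by one expression of the type in Step 1, with degrees at most $3m$. Together they have $O(k^2m)$ sign changes.

*Step 3. The intervals with $P_1P_2>0$ contain $O(k^3m)$ sign changes in total.*

Put
$$v^a_i=\lambda(i,a)v_{i+1}-P_1(i+1)G_au(i).$$
The term in $u_{i+1}$ cancels, so $v^a$ is a form of the kind in the lemma, with degrees at most $2m$. Its coefficients of $u_i$ and $u_{i-1}$ are
$$\lambda(i,a)P_2(i+1)+(\alpha+\lambda(i,a)+\mu(i,a))P_1(i+1)\qquad\text{and}\qquad-\mu(i,a)P_1(i+1).$$
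They have constant and opposite signs while $i+1$ stays in an interval with $P_1P_2>0$. By Step 2, each $v^a$ has $O(k^2m)$ sign changes there.

Since $\min_aG_au(i)/\lambda(i,a)=0$,
$$\frac{v_{i+1}}{P_1(i+1)}=\max_a\frac{v_i^a}{\lambda(i,a)P_1(i+1)} .$$
So, apart from the first point of $J$, the sign of $v$ on these intervals is determined by the signs of the $k$ sequences $v^a$. ∎

**Proposition 5.3.** *There is an absolute constant $C_0$ with the following property. Let $\lambda,\mu,c$ be polynomials of degree at most $D$ on each of $R$ blocks, with $\lambda,\mu>0$ on $(s,t)$. For every solution $u$ on $[s,t]$, the interval $(s,t)$ splits into at most $C_0Rk^5D$ intervals on each of which the set $A_u(i)=\{a:G_au(i)=0\}$ is constant.*

*Proof.* The set $A_u(i)$ consists of the minimizers of $G_au(i)/\lambda(i,a)$. It is therefore determined by the signs of
$$\lambda(i,a')G_au(i)-\lambda(i,a)G_{a'}u(i),\qquad a\ne a' .$$
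Here $u_{i+1}$ cancels. Apply Lemma 5.2 with $m=2D$ to each pair of actions on each block. ∎

### 5.2. Truncated occupation measures

Define $\eta_N^\pi$ and $V^l_N(\pi)$ as in Section 2, with $\sigma_\infty$ replaced by $\sigma_N=\inf\{t:x_t\ge N\}$. Put $V^l_\infty=V^l$. Then $\eta^\pi_N\uparrow\eta^\pi$, and the forward equation of the stopped process gives
$$\alpha\sum_a\eta^\pi_N(j,a)=\gamma(j)+\sum_{i<N}\sum_a\eta^\pi_N(i,a)q(j|i,a),\qquad0\le j<N.\tag{5.3}$$

For a stationary $\varphi$, the system (5.3) has a unique solution of the form $\eta(i)\varphi(a|i)$, by diagonal dominance. It depends continuously on $\varphi$ and on the rates. It follows that every nonnegative solution of (5.3) equals $\eta_N^\varphi$, where $\varphi$ is obtained by normalizing the solution at each state.

**Lemma 5.4.** *Under Assumption 2.2(b), with $M=\sum_i\gamma(i)\omega(i)+b/\alpha$, every policy satisfies*
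$$\sum\eta^\pi\omega\le\frac M{\alpha-\rho},\qquad\sum(\eta^\pi-\eta_N^\pi)\le\frac1\alpha\Big(\gamma([N,\infty))+\frac M{\omega(N)}\Big).\tag{5.4}$$
*Under either part of Assumption 2.2, $V_N^l(\pi)\to V^l(\pi)$. Moreover, if stationary policies $\varphi_j$ converge pointwise to $\varphi$ and $N_j\to\infty$, where $N_j=\infty$ is allowed, then*
$$V^l(\varphi)\le\liminf_jV^l_{N_j}(\varphi_j).$$

*Proof.* Let $e_N=\sum_a\eta_N^\pi(N-1,a)\lambda(N-1,a)$. Summing (5.3) against $1$ and against $\omega$ gives
$$\alpha\sum\eta^\pi_N=\gamma([0,N-1])-e_N,\qquad(\alpha-\rho)\sum\eta_N^\pi\omega+e_N\omega(N)\le M .$$
Since $\sum\eta^\pi\le1/\alpha$, this proves (5.4).

It follows that
$$\delta_n:=\sup_{\pi,l}\sum(\eta^\pi-\eta_n^\pi)(c^l)^-\longrightarrow0 ,$$
because for each $\epsilon>0$ we have $(c^l)^-\le\epsilon\omega+C_\epsilon$. In case (a), $\delta_n=0$. Monotone convergence now gives $V_N^l(\pi)\to V^l(\pi)$.

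Finally, $V^l_{N_j}(\varphi_j)\ge V_n^l(\varphi_j)-\delta_n$ when $N_j\ge n$. Let $j\to\infty$ and then $n\to\infty$. ∎

### 5.3. Piecewise polynomial approximation

This subsection is used only for Theorem 3.2. The data $\lambda,\mu,c$ are piecewise polynomial of degree at most $D$, and they and $\alpha$ are rational. We are given integers $N$ and $Q$ such that
$$Q\ge\max\{10,N+1\},\qquad Q^{-1}\le\alpha,\lambda,\mu\le Q,\qquad|c|\le Q\quad\text{on }[0,N-1].\tag{5.5}$$
We take $-1\le s<t\le N$. Note that $|G_au-G_av|\le5Q\max|u-v|$. Polynomial time refers to the length of the data, to $\log Q$, and to any parameters named.

**Lemma 5.5.** *Fix an action $a$, and let $(s,t)$ lie in one block. In time polynomial in $m$ one can compute an integer $n$ and a partition of $[s,t]$ into intervals, both of polynomial size, with the following property. Every $u$ with $G_au=0$ on $(s,t)$ and $|u|\le2^m$ is within $2^{-m}$ of a sequence that is a polynomial of degree less than $n$ on each interval.*

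*Proof.* Put $X(i)=\lambda(i+1,a)$ and $Y(i)=\lambda(i+1,a)-\mu(i+1,a)-\alpha$. The equation becomes
$$X\Delta^2u+Y\Delta u-\alpha u=-c(\cdot+1,a).\tag{5.6}$$
Let $Z$ contain $s$, $t$, and an integer within distance 1 of the real part of each complex zero of $X$ and $Y$. We ignore $Y$ if it vanishes identically. Zeros of rational polynomials can be approximated in polynomial time (Pan, 2002). Put $\varrho(i)=\operatorname{dist}(i,Z)-1$ and
$$M_0=2^m(2Q)^{D+3},\quad n=\lceil m+\log_2M_0\rceil,\quad T=\lceil m+(n+2)\log_2(2Q)\rceil,\quad L=200D(T+n).$$
We claim that
$$|\Delta^nu(i_0)|\le M_0(36/r)^n\qquad\text{whenever }r:=\lfloor\varrho(i_0)/L\rfloor\ge1 .\tag{5.7}$$

*Freezing the coefficients.* All points used below lie within distance $2r(T+n)\le\varrho(i_0)/(100D)$ of $i_0$. Let $P$ be $X$ or $Y$. Factoring $P$ shows that the Taylor coefficients of $z\mapsto P(i_0+z)$ are dominated by those of $|P(i_0)|e^{Dz/\varrho(i_0)}$. With the mean value theorem for differences, this gives
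$$\binom jh\big|\Delta^h(P-P(i_0))\big|\le\frac{|P(i_0)|}{50\,r^h},\qquad0\le h\le j\le n.\tag{5.8}$$

The quadratic $X(i_0)\beta^2+Y(i_0)\beta-\alpha$ is negative at $0$ and positive at $-1$. Its roots are therefore real, of opposite signs, and greater than $-1$. Order them so that $|\beta_1|\ge|\beta_2|$, and put
$$\Lambda=\max\{|\beta_1|,1/r\},\qquad w_j=|\Delta^ju|+|\Delta^{j+1}u|/\Lambda .$$

Fix $D<j<n$, and let $v=\Delta^ju$ and $E=(\Delta-\beta_1)(\Delta-\beta_2)v$. Applying $\Delta^j$ to (5.6) removes its right side, so
$$X(i_0)E=-\Delta^j\big[(X-X(i_0))\Delta^2u+(Y-Y(i_0))\Delta u\big].$$
We have $|Y(i_0)|/X(i_0)=|\beta_1+\beta_2|\le\Lambda$. The Leibniz rule and (5.8) therefore give
$$|E|/\Lambda\le\frac1{50}\sum_{h=0}^jr^{-h}w_{j+1-h}.\tag{5.9}$$

*A constant-coefficient estimate.* For $\beta>-1$ and any sequence $g$,
$$|\beta g_i|\le r^{-1}\max|g|+\max|(\Delta-\beta)g|,\tag{5.10}$$
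with maxima over $[i-r,i+r]$. To see this, iterate $g_{i+1}=(1+\beta)g_i+(\Delta-\beta)g_i$ for $r$ steps. Express $g_i$ through $g_{i+r}$ if $\beta>0$, and through $g_{i-r}$ if $\beta<0$. Then use $\beta(1+\beta)^{-r}\le1/r$ or $|\beta|(1-|\beta|)^r\le1/r$.

Let $\|\cdot\|$ be the maximum modulus over $[i-2r,i+2r]$, and put $\Theta=\|w_j\|/r+\|E\|/\Lambda$. The sequence $g=(\Delta-\beta_2)v$ satisfies $|g|\le\Lambda w_j$. Hence $|g|\le\Theta$ on $[i-r,i+r]$. This is immediate if $\Lambda=1/r$, and follows from (5.10) with $\beta_1$ otherwise.

Now (5.10) with $\beta_2$ gives $|\beta_2v_i|\le2\Theta$, and so $|\Delta v_i|\le3\Theta$. From $\Delta^2v=E+(\beta_1+\beta_2)\Delta v-\beta_1\beta_2v$ we get $|\Delta^2v_i|\le6\Lambda\Theta$. Thus
$$w_{j+1}(i)\le9\Theta.\tag{5.11}$$

*Iteration.* Put $y_j=(r/36)^jw_j$ and $y=\max_{0\le j\le n}y_j$. The bounds $|u|\le2^m$ and $r\le Q$ give $y_j\le2^m(2Q)^{j+2}$. So $y_j\le M_0$ for $j\le D+1$, and $y\le2^T$. For $D<j<n$, (5.9) and (5.11) give
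$$y_{j+1}(i)\le\Big(\frac14+\frac9{50}\cdot\frac{36}{35}\Big)\|y\|\le\frac12\|y\| .$$
Hence $y(i)\le\max\{M_0,\|y\|/2\}$. Applying this $T$ times, starting at $i_0$, proves (5.7).

*The partition.* Bisect $[s,t]$ until each interval is a singleton or has diameter $\ell$ with $72L\ell\le\varrho$ at all its points. There are $O(\log Q)$ levels, and $O(L|Z|)$ intervals are bisected at each level. On a final interval, Newton's interpolation formula with $n$ terms has error at most $\ell^n\max|\Delta^nu|$. By (5.7) this is at most $M_02^{-n}\le2^{-m}$. ∎

Let $f$ be a deterministic policy on $(s,t)$, given by its thresholds and actions. Let $\theta\in(0,1)$ be rational, and prescribe rational values $y_i$ at two states of $[s,t]$. Consider the following system for a sequence $P$:
$$G_aP\ge-\theta\ \ (a\in A)\quad\text{and}\quad G_fP\le\theta\quad\text{on }(s,t),\qquad|P_i-y_i|\le\theta\ \text{ at the two states}.\tag{5.12}$$
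It implies $|HP|\le\theta$ on $(s,t)$.

**Lemma 5.6.** *There is a procedure, called the* test, *that either returns a piecewise polynomial solution of (5.12) or fails. It runs in time polynomial in the lengths of $f$, $\theta$ and the $y_i$. It succeeds whenever some sequence $u$ with $|u|\le Q^5$ satisfies (5.12) with $\theta/Q^3$ in place of $\theta$.*

*Proof.* Apply Lemma 5.5 on each interval where $f$ and the block are constant, with $m=\lceil\log_2(2Q^5/\theta)\rceil$. This gives a space of piecewise polynomials of polynomial dimension.

In this space, (5.12) is a system of linear inequalities, each of polynomial length. Finding a violated one amounts to checking the junctions between pieces and checking the signs of univariate polynomials at the integers of an interval. Sturm sequences and bisection do this in polynomial time. A rational system with inequalities of polynomial length and a polynomial-time separation oracle can be solved, or shown infeasible, in polynomial time (Grötschel, Lovász and Schrijver, 1988, Theorem 6.4.9).

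Now let $u$ be as stated. By Lemma 5.1, the solution of $G_fv=0$ with the boundary values of $u$ is within $\theta/Q^2$ of $u$. Some $P$ in our space is within $\theta/Q^3$ of $v$. This $P$ satisfies (5.12), because $Q^{-3}+5Q(Q^{-2}+Q^{-3})\le1$. ∎

## 6. Proofs of the main results

For $\xi>0$, let $\mathcal M_{N,\xi}$ be the model on $[0,N-1]$ with rates $\lambda+\xi$ and $\mu+\xi$, stopped at no cost on reaching $-1$ or $N$. Its data are piecewise polynomial on the same blocks, and its rates are positive. We always take $N$ so large that $\gamma([0,N-1])>0$.

### 6.1. Proof of Theorem 3.1

(a) Apply Proposition 5.3 to the solution on $[-1,N]$ with zero boundary values. It shows that $\mathcal M_{N,\xi}$ has an optimal deterministic policy with fewer than $B(D)$ thresholds. Letting $\xi\to0$ along a subsequence gives such a policy $f_N$ with $V_N^0(f_N)\le V^0_N(\pi)$ for all $\pi$. A pointwise accumulation point of $(f_N)$ has fewer than $B(D)$ thresholds, and it is optimal by Lemma 5.4.

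(b) Fix $\pi$ and $N$, and choose a stationary $\psi$ with $\eta_N^\psi=\eta_N^\pi$. Fix $\xi>0$ and work in $\mathcal M_{N,\xi}$.

*Removing long ties.* Let $\zeta=(\zeta_a)_{a\in A}$ be polynomials of degree at most $p+2$. For $z\in\mathbb R^p$ consider the cost
$$c(i,a)=c^0(i,a)+\zeta_a(i)+\sum_{l=1}^pz_lc^l(i,a).\tag{6.1}$$
We claim that almost every $\zeta$ has the following property: there are no $z$, $u$ and $a\ne a'$ such that $G_au=G_{a'}u=0$ at $p+3$ consecutive states.

Fix the states $i,\dots,i+p+2$, the two actions, and $\zeta_a$. The equations $G_au=0$ determine $u$ on $[i-1,i+p+3]$ as an affine function of $(z,u_{i-1},u_i)\in\mathbb R^{p+2}$. The equations $G_{a'}u=0$ then confine
$$(\zeta_{a'}(i),\dots,\zeta_{a'}(i+p+2))\in\mathbb R^{p+3}$$
to an affine subspace of dimension at most $p+2$. Evaluation at $p+3$ points is a linear bijection, so this is a null set of polynomials $\zeta_{a'}$. Fubini's theorem and a finite union prove the claim.

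*The finite problem.* Take such a $\zeta$. Minimize the cost associated with $c^0+\zeta$ over the occupation measures of $\mathcal M_{N,\xi}$, subject to the other $p$ costs being no larger than those of $\psi$. This linear program is feasible and bounded, and a basic optimal solution has at most $N+p$ positive entries. Every state has positive mass, since the rates are positive. The associated stationary policy therefore has at most $p$ randomizations.

By duality there are $z\ge0$ and $u$, with $u_{-1}=u_N=0$, such that $G_au(i)\ge0$ for the cost (6.1), with equality on the support of the optimal solution. Thus $Hu=0$, and the policy uses only actions in $A_u(i)$.

Proposition 5.3 gives at most $B(D+p+2)$ intervals on which $A_u$ is constant. Where $A_u$ is a singleton, the policy is constant. Every other interval has at most $p+2$ states, by the claim. So the policy has fewer than $(p+2)B(D+p+2)$ thresholds.

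*Passing to the limit.* Let $\xi\to0$ and $\zeta\to0$. An accumulation point $\varphi_N$ obeys the same two bounds on $[0,N-1]$, and it satisfies $V_N^l(\varphi_N)\le V_N^l(\pi)$ for all $l$. By Lemma 5.4, an accumulation point of $(\varphi_N)$ is the required policy $\varphi$.

Finally, apply this result to each member of a minimizing sequence of feasible policies. A pointwise accumulation point of the resulting policies has the stated form. By Lemma 5.4 it is feasible and optimal. ∎

### 6.2. Proof of Theorem 3.2

Write $B=B(D)$. "To any accuracy" means to within $\delta$, in time polynomial also in $\log(1/\delta)$.

*Step 1. Reduction to a long finite interval.*

We can compute $C_1\ge1$, of polynomial length, with $|c^l(i,a)|\le C_1(i+1)^{\nu-1}$. Put $C_2=C_1M/(\alpha-\rho)$. For $N$ beyond the support of $\gamma$, (5.4) and Hölder's inequality give
$$|V^l(\pi)|\le C_2,\qquad|V^l(\pi)-V_N^l(\pi)|\le C_2/(N+1)\qquad\text{for all }\pi .$$
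By Lemma 5.1, adding $\xi$ to the rates changes the stopped costs of a stationary policy by at most $4\xi C_1N^{\nu-1}/\alpha^2$.

We may therefore replace $\mathcal M$ by $\mathcal M_{N,\xi}$ to any accuracy, with $\log N$ and $\log(1/\xi)$ polynomial. Choose $Q$, of polynomial length, so that (5.5) holds for every $c^l$. In Steps 2 and 3 we work in this model, and $c$ is a rational convex combination of the $c^l$.

*Step 2. Shooting.*

Let $s\le N-2$ and let $x$ be rational with $|x|\le Q^2$. Let $U$ be the solution on $[s,N]$ with boundary values $x$ and $0$, so that $|U|\le Q^2$. We show how to compute $F_s(x):=U_{s+1}$ to any accuracy.

By bisection on $y$, it suffices to give a procedure that, for $|y|\le Q^2$ and $0<\delta<1$,

- accepts if $y\le F_s(x)-\delta$, and
- accepts only if $y\le F_s(x)+\delta$.

Put $\theta_j=\delta(\delta/Q^{12})^{B+1-j}$ for $1\le j\le B$. Begin with $t_0=s+1$ and the empty policy $f_0$.

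At stage $j$, for an action $a$ and $t\in(t_{j-1},N]$, extend $f_{j-1}$ by using $a$ on $[t_{j-1},t-1]$. Run the test on $[s,t]$ with tolerance $\theta_j$ and prescribed values $x,y$ at $s,s+1$. For each $a$, bisection finds a $t$ such that the test succeeds at $t$ and fails at $t+1$. Here $t_{j-1}$ counts as a success and $N+1$ as a failure, and no monotonicity is needed. Let $t_j$ be the largest of these $k$ values, and let $f_j$ be the corresponding policy.

Stop after stage $B$, or earlier if $t_j\in\{t_{j-1},N\}$. Accept if some test returned a $P$ with $P_i\le-Q^2$ for some $i>s$, or with $P_N\le\delta/2$.

If the procedure accepts, then $P_i\le U_i+\delta/2$ for some $i>s$. Lemma 5.1 on $[s,i]$ gives
$$y\le F_s(x)+\delta/2+(Q+1)\theta_B\le F_s(x)+\delta .$$

Conversely, suppose that $y\le F_s(x)-\delta$. Let $u$ be the solution with $u_s=x$ and $u_{s+1}=y$, generated by
$$u_{i+1}=\max_a\frac{(\alpha+\lambda(i,a)+\mu(i,a))u_i-\mu(i,a)u_{i-1}-c(i,a)}{\lambda(i,a)} .$$
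By Lemma 5.1, $u_t<U_t$ for all $t>s$. Let $n$ be the first state with $u_n<-Q^2-1$, or $n=N$ if there is none. The recursion shows that $|u|\le Q^5$ and $U-u\le Q^5$ on $[s,n]$.

We first show that every successful test stays close to $u$. Suppose that a test with policy $f$ and tolerance $\theta_j$ returns $P$ on $[s,t]$, and put $t'=\min\{t,n\}$. Let $g(z)$ be the value at $s+1$ of the solution on $[s,t']$ with boundary values $x$ and $z$. The function $g$ is concave and nondecreasing, with $g(u_{t'})=y$ and $g(U_{t'})\ge y+\delta$. Therefore
$$|g(z)-y|\ge\delta\min\{1,\,|z-u_{t'}|/Q^5\}\quad\text{for all real }z.$$
Lemma 5.1 gives $|g(P_{t'})-y|\le2Q\theta_j<\delta$. Hence $|P_{t'}-u_{t'}|\le2Q^6\theta_j/\delta$. A second use of Lemma 5.1 yields
$$|P-u|\le3Q^6\theta_j/\delta\le\delta/2\ \text{ on }[s,t'],\qquad G_fu\le Q^9\theta_j/\delta\ \text{ on }(s,t').\tag{6.2}$$

By Proposition 5.3, $(s,n)$ splits into at most $B$ intervals on which $A_u$ is constant. Suppose that $t_{j-1}<n$. Let $e$ be the last state of the interval containing $t_{j-1}$, and take $a\in A_u(e)$.

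We have $Q^9\theta_{j-1}/\delta=\theta_j/Q^3$ for $j\ge2$. So (6.2) shows that $u$ meets the condition of Lemma 5.6 for this $a$ and every $t\in(t_{j-1},e+1]$. For $j=1$ the same holds because $f_0$ is empty. All these tests succeed, and thus $t_j\ge e+1$.

Each stage therefore passes the end of one of the $B$ intervals, and some $t_j$ is at least $n$. The corresponding $P$ satisfies $P_n\le u_n+\delta/2$. Either $u_n<-Q^2-1$, or $n=N$ and $u_N<0$. In both cases the procedure accepts.

*Step 3. The unconstrained problem.*

Let $v$ be the solution on $[-1,N]$ with zero boundary values. Let $E_s(x)$ be the value at $s-1$ of the solution on $[-1,s]$ with boundary values $0$ and $x$. Step 2, applied to the reflected model, computes $E_s(x)$. At the ends, $E_0=F_{N-1}=0$.

The number $v_s$ is the zero of
$$x\mapsto\min_a\big[c(s,a)+\lambda(s,a)(F_s(x)-x)+\mu(s,a)(E_s(x)-x)-\alpha x\big].$$
Since $E_s$ and $F_s$ are 1-Lipschitz, this function decreases with slope at most $-\alpha$. Bisection therefore computes $v_s$ to any accuracy, at any given state $s$.

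Now fix $\theta$ and sweep from the left, beginning with $s=-1$. For each action $a$, test the constant policy $a$ on $(s,t)$. At $s$ and $t$, prescribe the values of $v$ to within $\theta/Q^3$. Choose $t$ and $a$ by bisection as in Step 2, assign $a$ to $(s,t)$, and continue with $t-1$ in place of $s$.

By Lemma 5.6 applied to $v$, each stage passes the end of an interval on which $A_v$ is constant. So there are at most $B$ stages. A successful test gives $|P-v|\le2Q\theta$ by Lemma 5.1, and hence $G_av\le2Q^3\theta$ on $(s,t)$. The resulting policy $f$ has fewer than $B$ thresholds. By Lemma 5.1, its cost exceeds $v$ by at most $2Q^4\theta$.

To evaluate $f$ for the cost $c^l$, run the test on $[-1,N]$ with zero prescribed boundary values, in the model whose only action at $i$ is $f(i)$. The test succeeds, and its output is within $2Q\theta$ of the cost of $f$. Finally, extend $f$ by using $f(N-1)$ on $[N,\infty)$.

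*Step 4. The constraints.*

Put $\epsilon=\varepsilon/5$ and $V=(V^0,\dots,V^p)$. Steps 1–3 provide the following polynomial-time oracle. Given a rational probability vector $z\in\mathbb R^{p+1}$, it returns a deterministic policy $f$ with fewer than $B$ thresholds and a rational vector $y(f)$ such that
$$\max_l|y^l(f)-V^l(f)|\le\epsilon,\qquad z\cdot y(f)\le\inf_\pi z\cdot V(\pi)+\epsilon .$$
This settles the case $p=0$.

For $p\ge1$, fix a trial value $d^0\in[-C_2-1,C_2]$ and put $d=(d^0,\dots,d^p)$. Run the central-cut ellipsoid method on the simplex of vectors $z$, or interval bisection if $p=1$. At a query $z$ in the simplex, call the oracle.

- If $z\cdot(y(f)-d)>\epsilon$, then no policy has $V\le d$, and we stop.
- Otherwise we add the cut $z'\cdot(y(f)-d)\ge2\epsilon$, which $z$ violates.

For any $\delta>0$, after a number of steps polynomial also in $\log(1/\delta)$, the points satisfying all cuts have volume less than $\delta$ (Grötschel et al., 1988, Theorem 3.2.1). For a suitable $\delta$ of polynomial length, this implies
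$$\max_z\min_f\,z\cdot(y(f)-d)\le3\epsilon,$$
where $f$ ranges over the policies collected. Indeed, otherwise all cuts would hold on a copy of the simplex scaled by $\epsilon/(2\max_{f,l}|y^l(f)-d^l|)$.

By the minimax theorem, some convex combination of the collected vectors $y(f)$ is at most $d+3\epsilon$ in each coordinate. A linear program that minimizes coordinate $0$ subject to the other $p$ inequalities finds one with at most $p+1$ positive weights. The corresponding mixture has $V\le d+4\epsilon$.

If the trial value $d^0=C_2$ is rejected, the problem is infeasible. Otherwise, bisection on $d^0$ yields a mixture for a value $d^0\le V^*+\epsilon$. This proves (i) and (ii).

For the last assertion, lower each $d^l$, $l\ge1$, by $\varepsilon'\le\kappa$. Mixing a feasible policy with the strictly feasible one shows that the optimal value rises by at most $2C_2\varepsilon'/\kappa$. Solve the modified problem to accuracy $\varepsilon'=\min\{\kappa,\ \varepsilon/(1+2C_2/\kappa)\}$. ∎

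## 7. Conclusion

For discounted birth-and-death systems with finitely many actions and piecewise polynomial data, under Assumption 2.2, the number of thresholds needed for optimality is governed by the degree and the numbers of actions, pieces and constraints. The number of states plays no role. For finitely supported initial distributions this makes a finite-state approximation exact, and under Assumption 3.1 it gives a polynomial-time algorithm. Since the bound does not involve $\alpha$, it also holds for pointwise limits of these policies as the discount rate vanishes.

Several questions remain. The linear dependence on $D$ is sharp, but we do not know the best exponent of $k$, which lies between 1 and 5. Theorem 4.1 gives no computable bound on the level at which the finite models become exact. The algorithm is a complexity result, and we have not optimized or implemented it. Infinite action sets are not treated.
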